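# Safely Learning Optimal Auctions without Independence

Claude

*Autonomous unpublished manuscript*

## Abstract

Can a near-optimal auction be learned when the independence of the bidders is in doubt? Kher & Zampetakis (2025) gave a tester-learner pair for $n$ independent bidders whose distributions are each $\alpha$-close to regular in Kolmogorov-Smirnov (KS) distance. It loses an $O(\sqrt{n\alpha})$ fraction of the revenue. We remove the independence assumption. If the joint distribution function of the values is within $\beta$ of that of a regular product distribution, our polynomial-time learner loses an $O(\sqrt\beta\log^2(1/\beta))$ fraction, for any number of bidders, using $\tilde O(n\beta^{-3/2})$ samples. We also give a tester that is sound under arbitrary correlation, and the pair recovers the earlier theorem with fewer samples. Correlation has a provable price: for every fixed $n\ge2$, the optimal loss is $\Theta(\sqrt{\beta\log\log(1/\beta)})$.

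## 1. Introduction

Learning guarantees often rest on assumptions that no feasible experiment can confirm. *Testable learning* (Rubinfeld & Vasilyan, 2023) responds by pairing the learner with a tester. The tester must accept when the assumption holds, and it may accept otherwise only if the learner succeeds anyway.

Single-item revenue maximization commonly makes two such assumptions: values are regular, and they are independent. Kher & Zampetakis (2025) addressed the first. Their main result (Theorem 6, with the bound derived in their Appendix C) takes $\tilde O(\alpha^{-2})$ samples from a *product* distribution. When their tester accepts, the learned auction earns a $1-O(\sqrt{n\alpha})$ fraction of the optimal revenue of every regular product distribution with $\alpha$-close marginals. They ask whether the product assumption can be tested, and they ask for a tight multi-bidder lower bound.

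> *Question: What revenue can be safely learned when neither regularity nor independence is guaranteed?*

**Our Contribution.** We allow an arbitrary joint distribution as input, and we measure revenue on that distribution. We determine the achievable loss up to logarithmic factors for all $n$, and up to a constant factor for each fixed $n$. We also answer both of their questions.

### 1.1. Our Results

Let $d_{KS}$ be the largest difference between two joint distribution functions. Let $d_\Sigma$ be the sum of the KS distances between corresponding marginals. The setting of Kher & Zampetakis has $d_{KS}\le d_\Sigma\le n\alpha$.

**(1) Learning without Independence (Theorem 4(i)).** The condition $d_{KS}\le\beta$ alone suffices for loss $O(\sqrt\beta\log^2(1/\beta))$. The learner does not know the nearby regular distribution, and the loss does not depend on $n$.

**(2) A Tester for the Product Assumption (Theorem 4(ii)–(iv)).** With $\beta=n\alpha$, we obtain the guarantee of Kher & Zampetakis, with the same $O(\sqrt{n\alpha})$ loss, from $\tilde O(n^{-1/2}\alpha^{-3/2})$ samples. Soundness now holds for every joint distribution.

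**(3) The Price of Correlation (Proposition 5 and Theorem 6).** For independent bidders, the loss $\sqrt{n\alpha}=\sqrt\beta$ is tight. Under $d_{KS}\le\beta$, loss $O(\sqrt\beta)$ is impossible, even with two bidders and exactly regular marginals. The optimal order for fixed $n\ge2$ is $\sqrt{\beta\log\log(1/\beta)}$.

**Novelty of Results.** To our knowledge, these are the first guarantees of near-optimal revenue under the joint KS distance. This distance is much weaker than total variation. For example, a large empirical sample of an atomless distribution is close to it in $d_{KS}$, yet at total variation distance one. We therefore design an auction whose revenue is controlled by orthant probabilities alone. Our treatment of product inputs is a short adaptation of Guo et al. (2019), included so that Theorem 4 contains the earlier theorem.

### 1.2. Related Works

**Learning auctions from samples.** Following Cole & Roughgarden (2014), Guo et al. (2019) showed that $\tilde\Theta(n/\epsilon^3)$ samples are necessary and sufficient for loss $\epsilon$ with independent regular bidders. Our sample size has this order for $\epsilon=\sqrt\beta$. We use their dominated empirical distribution, and truncation and rounding in the style of Devanur et al. (2016). Our score auction is a relative of the level auctions of Morgenstern & Roughgarden (2015).

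**Robust mechanism design.** Brustle et al. (2020) and Guo et al. (2021) prove KS robustness for independent bidders. Our regular fit uses the link function of the latter work. Makur et al. (2023) allow correlation, but assume bounded values and closeness in total variation. Bei et al. (2019) and Gravin & Wang (2024) obtain constant-factor guarantees under worst-case correlation and under $k$-wise independence, respectively.

**Polynomial methods.** Lemma 3 follows an idea used for approximate inclusion-exclusion (Linial & Nisan, 1990) and population recovery (Moitra & Saks, 2013). Bounding an expectation by decomposing it into orthants is the idea behind the Koksma-Hlawka inequality.

## 2. Preliminaries

### 2.1. Auction Model

One item is sold to $n$ bidders. Their values $v\in[0,\infty)^n$ follow a joint distribution $\mathbf D$ with marginals $D_i$. Bold type does not imply independence. The *tail* of bidder $i$ is $q_i(p)=\Pr[v_i\ge p]$.

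Mechanisms may be randomized, and must be dominant strategy incentive compatible (DSIC) and ex post individually rational (IR). Payments may be taken nonnegative. We write $Rev(M,\mathbf D)$ for expected revenue and $OPT(\mathbf D)$ for its supremum over mechanisms.

### 2.2. Revenue-Optimal Auctions

**Definition 1 (Regularity).** *A distribution on $[0,\infty)$ is regular if it is atomless and its link function $1/q$ is convex on $\{q>0\}$. A product distribution is regular if all its marginals are.*

For distributions with a density, this is monotonicity of the virtual value (Guo et al., 2021, Lemma 3.4). If $v(x)$ is the largest price with tail $x$, convexity of the link function is equivalent to concavity of the revenue curve $R(x)=xv(x)$.

**Theorem 1 (Myerson, 1981).** *For a bounded product distribution $\mathbf P$, let $\Phi_i$ be the positive part of bidder $i$'s ironed virtual value. Then $OPT(\mathbf P)=\mathbb E\max_i\Phi_i$, and for $t\ge0$,*
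$$\mathbb E(\Phi_i-t)^+=\pi_i(t):=\sup_{p\ge0}(p-t)q_i(p).$$

The optimal auction $M_{\mathbf P}$ sells to the largest positive $\Phi_i$, breaks ties lexicographically, and charges the least winning bid. We will often replace one bidder at a time using the identity
$$\mathbb E\max(T,\Phi_i)=\mathbb E[T+\pi_i(T)],\tag{1}$$
valid for $T\ge0$ independent of $\Phi_i$.

For unbounded $\mathbf P$, let $\mathbf P^H$ cap all values at $H$. Monotone convergence gives $OPT(\mathbf P^H)\uparrow OPT(\mathbf P)$.

### 2.3. Revenue Monotonicity

**Theorem 2 (Devanur et al., 2016).** *If $\mathbf D$ and $\mathbf E$ are product distributions and each $D_i$ stochastically dominates $E_i$, then $Rev(M_{\mathbf E},\mathbf D)\ge OPT(\mathbf E)$.*

### 2.4. Probability Metrics

**Definition 2 (Joint and Marginal KS Distances).** *With vectors compared coordinatewise,*
$$d_{KS}(\mathbf D,\mathbf P)=\sup_{x\in\mathbb R^n}\left|\Pr_{\mathbf D}[v\le x]-\Pr_{\mathbf P}[v\le x]\right|,\qquad d_\Sigma(\mathbf D,\mathbf P)=\sum_i d_{KS}(D_i,P_i).$$

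For two product distributions, $d_{KS}\le d_\Sigma$. Throughout, $\beta$ is at most a small absolute constant $\beta_0$, and
$$\theta=\sqrt\beta,\qquad \ell=\lceil\log_2(1/\beta)\rceil,\qquad \eta=\theta\ell,\qquad \kappa=\beta/n.$$

We write $\hat{\mathbb E}$ for an empirical mean. By Bernstein's inequality, $O(\log(2/\delta')/(\theta\kappa))$ samples of a variable $Y\in[0,1]$ give, with probability $1-\delta'$,
$$|\hat{\mathbb E}Y-\mathbb EY|\le\theta\,\mathbb EY+\kappa.\tag{2}$$

We also use the DKW inequality (Massart, 1990): the empirical cdf of $m$ real samples has uniform error above $\epsilon$ with probability at most $2e^{-2m\epsilon^2}$.

## 3. Regularized Testable Learning without Independence

### 3.1. Marginals are not Enough

Suppose all bidders share a single $\mathrm{Exp}(1)$ value, and let $\mathbf P=\mathrm{Exp}(1)^n$. Then $d_\Sigma(\mathbf D,\mathbf P)=0$, but $OPT(\mathbf D)\le1$ and $OPT(\mathbf P)\ge\ln n-1$. So the marginal benchmark of Kher & Zampetakis can be unattainable, and a sound tester must sometimes reject inputs with regular marginals.

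We therefore pursue two goals. Against jointly close regular products, the learner should succeed without any test. Against marginally close regular products, it should succeed whenever the tester accepts.

### 3.2. What the Joint Distribution Function Controls

A nonincreasing function $y_j:[0,\infty)\to[0,1]$ is an average of indicators of initial intervals. Hence
$$\Big|(\mathbb E_{\mathbf D}-\mathbb E_{\mathbf P})\prod_j y_j(v_j)\Big|\le d_{KS}(\mathbf D,\mathbf P).\tag{3}$$

Revenue is a sum over bidders, and applying (3) to each term would cost a factor $n$. The next lemma avoids this factor.

**Lemma 3.** *Let $d_{KS}(\mathbf D,\mathbf P)\le\beta$. Suppose that for each $j$, both $y_j$ and $y_j+f_j$ are nonincreasing with values in $[0,1]$, and $y_j+|f_j|\le1$. Then*
$$\Big|(\mathbb E_{\mathbf D}-\mathbb E_{\mathbf P})\sum_i f_i(v_i)\prod_{j\ne i}y_j(v_j)\Big|\le8\beta\ell^2=8\eta^2.$$

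*Proof.* The left side is $|F'(0)|$, where
$$F(\xi)=(\mathbb E_{\mathbf D}-\mathbb E_{\mathbf P})\prod_j\big(y_j(v_j)+\xi f_j(v_j)\big).$$
By (3), $|F|\le\beta$ on $[0,1]$. Since $y_j+|f_j|\le1$, the absolute values of the coefficients of $F$ sum to at most $2$. Deleting the terms of degree above $\ell$ therefore changes $F$ by at most $2^{-\ell}\le\beta$ on $[0,1/2]$.

Markov's polynomial inequality states that a polynomial of degree at most $d$, bounded by $B$ on an interval of length $L$, has derivative bounded by $2d^2B/L$ there. Apply it to the truncation with $d=\ell$, $B=2\beta$ and $L=1/2$. $\square$

## 4. A Regularized Tester for the Product Assumption

The learner will return a mechanism and a lower confidence bound $\rho$ on its revenue. The tester compares $\rho$ with the revenue that the marginals would yield under independence.

Both algorithms use the following routine, $\mathrm{Cut}(r)$. Take $O(\log(2/\delta))$ profiles. In each, retain every bidder independently with probability $r$ and record the highest retained value, or $0$ if there is none. Return the least $t\ge0$ at which the empirical cdf of the records is at least $7/8$.

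Each line below that uses data takes a fresh batch of samples.

**Algorithm 1: Regularized Tester**

**Require:** samples from $\mathbf D$, parameters $\beta,\delta$, a tolerance $g$, and the number $\rho$ from Algorithm 2.

1. Form shuffled profiles, each taking its $n$ coordinates from $n$ different unused samples. Compute $b'=\mathrm{Cut}(1/2)$ on them.
2. Set $X'=\{k\theta b':0\le k\le\lceil1/\beta\rceil\}$ and $H'=\max X'$.
3. Let $E_i$ be the distribution on $X'$ with tail $(\hat{\mathbb E}\mathbf 1[v_i\ge x]-\kappa)^+/(1+\theta)$ at each positive $x\in X'$. Set $\mathbf E=\prod_iE_i$.
4. **Return** YES if $\rho\ge(1-g)OPT(\mathbf E)$, and NO otherwise.

Lines 1–3 run before the learner, which also uses $\mathbf E$.

## 5. Regularized Testable Learning for Optimal Auctions

The learner faces two obstacles. First, the errors of the marginals can total $n\beta$. We estimate each bidder's tail after discounting the profiles in which many other bidders are high. Under independence this introduces no bias, and Lemma 3 bounds the total error.

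Second, each score level at which an auction charges prices near $p$ can lose about $p\eta^2$ to correlation. We therefore give higher values coarser scores, with about $1/(p\eta)$ levels for values near $p$ when the optimal revenue is of order one.

**Algorithm 2: Regularized Learner**

**Require:** samples from $\mathbf D$ and parameters $\beta,\delta$.

1. *Grid.* Set $b=\mathrm{Cut}(1/2)$, $x_0=\min\{b,\mathrm{Cut}(\eta)\}$ and $x_k=x_0+k\eta b$. Let $K=\lceil\eta^{-2}\rceil$, $X=\{x_0,\dots,x_K\}$ and $H=x_K$. If $b=0$, let $M_1$ never sell and go to line 7.

2. *Estimates.* For $x\in X$, let $(t,r,\omega(x))$ be $(x_0,\eta,1)$ if $x<b$, and $(b,\frac12,\eta)$ otherwise. Set
$$w_{i,x}=\prod_{j\ne i}\big(1-r\mathbf 1[v_j\ge t]\big),\qquad \tilde q_i(x)=\frac{\hat{\mathbb E}\big[\mathbf 1[v_i\ge x]\,w_{i,x}\big]}{\hat{\mathbb E}\,w_{i,x}}.$$

3. *Regular fit.* For each $i$, try $a_i=\eta/n,2\eta/n,4\eta/n,\dots$ until there is a function $\hat q_i:X\to(0,1]$ such that $1/\hat q_i(x_k)$ is a nondecreasing convex sequence and
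$$|\hat q_i(x)-\tilde q_i(x)|\le5\theta\tilde q_i(x)+a_i\omega(x)\quad\text{for all }x\in X.$$

4. *Ranks.* Put $\hat q_i(x_{K+1})=0$. A *type* is a pair $(i,k)$ with positive mass $\mu=\hat q_i(x_k)-\hat q_i(x_{k+1})$. Its virtual value is
$$\phi=\big(x_k\hat q_i(x_k)-x_{k+1}\hat q_i(x_{k+1})\big)/\mu.$$
List the types with $\phi>0$ by decreasing $\phi$, with larger $k$ first in ties. The *active* types are the shortest prefix of mass at least $\ell$, or the whole list if there is no such prefix. Rank them $N,N-1,\dots,1$ in this order.

5. *Marks.* A type has *scale* $0$ if $x_k<b$, and scale $s\ge1$ if $2^{s-1}b\le x_k<2^sb$. Scan the active types of each scale by increasing rank, adding up their masses. Whenever the total exceeds $\eta$, mark the current rank and reset the total to zero. Let $G_s$ consist of $N$ and all marks from scales at least $s$.

6. *Scores.* The score of an active type of rank $u$ and scale $s$ is $\min\{z\in G_s:z\ge u\}$. Bids are rounded down to $X$, and a bid that does not give an active type has score $0$. The auction $M_1$ sells to a bidder exactly when her score is positive and strictly above all others. She pays her least winning bid.

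7. *Certificates.* Set $M_2=M_{\mathbf E}$, $H_1=H$ and $H_2=H'$. Let $\rho_j=(\hat R_j-H_j\kappa)/(1+\theta)$, where $\hat R_j$ is the empirical revenue of $M_j$. **Return** the pair $(M,\rho)=(M_j,\rho_j)$ with the larger $\rho_j$.

The main theorem is proved in Appendix B.

**Theorem 4.** *There are absolute constants $C,\beta_0>0$ with the following property. Let $n\ge1$, $\beta\in(0,\beta_0]$, $\delta\in(0,1)$ and $g\in[0,1]$, and let $\mathbf D$ be any distribution on $[0,\infty)^n$. Algorithms 1 and 2 run in polynomial time on*
$$m=O\big(n\beta^{-3/2}\log(n/(\beta\delta))\big)$$
*samples, and $M$ is deterministic, DSIC and IR. With probability at least $1-\delta$, we have $Rev(M,\mathbf D)\ge\rho$, and the following hold for all regular product distributions $\mathbf P$.*

*(i) **Learning.** If $d_{KS}(\mathbf D,\mathbf P)\le\beta$, then*
$$\rho\ge\big(1-C\sqrt\beta\log^2(1/\beta)\big)OPT(\mathbf P).$$

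*(ii) **Product inputs.** If $\mathbf D$ is a product and $d_\Sigma(\mathbf D,\mathbf P)\le\beta$, then $\rho\ge(1-C\sqrt\beta)OPT(\mathbf P)$.*

*(iii) **Soundness.** If the tester says YES and $d_\Sigma(\mathbf D,\mathbf P)\le\beta$, then $\rho\ge(1-g-C\sqrt\beta)OPT(\mathbf P)$.*

*(iv) **Completeness.** Suppose $d_\Sigma(\mathbf D,\mathbf P)\le\beta$. The tester says YES if $\mathbf D$ is a product and $g\ge C\sqrt\beta$. It also says YES if $d_{KS}(\mathbf D,\mathbf P)\le\beta$ and $g\ge C\sqrt\beta\log^2(1/\beta)$.*

Taking $\beta=n\alpha$ and $g=C\sqrt\beta$ gives Theorem 6 of Kher & Zampetakis, now sound for all joint distributions.

## 6. Information-Theoretic Lower Bounds

Both lower bounds apply even to a seller who knows $\mathbf D$. The first shows that part (ii) is tight. Guo et al. (2021, Theorem 3.9) state a bound of the same order when revenue is measured on $\mathbf P$ instead of $\mathbf D$.

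**Proposition 5.** *For $n\ge2$ and $0<\alpha\le1/(n-1)$, there are a regular product $\mathbf P$ and a product $\mathbf D$ with $\alpha$-close marginals such that $OPT(\mathbf D)\le\big(1-\frac13\sqrt{(n-1)\alpha}\big)OPT(\mathbf P)$.*

Let $\mathrm{loss}_n(\beta)$ be the supremum of $1-OPT(\mathbf D)/OPT(\mathbf P)$ over regular products $\mathbf P$ and all $\mathbf D$ with $d_{KS}(\mathbf D,\mathbf P)\le\beta$.

**Theorem 6.** *There are absolute constants $c,C>0$ such that, for $n\ge2$ and $\beta\le\beta_0$,*
$$c\sqrt{\beta\log\log(1/\beta)}\le\mathrm{loss}_n(\beta)\le Cn\sqrt{\beta\log\log(1/\beta)}.$$
*The lower bound holds with $d_\Sigma(\mathbf D,\mathbf P)=0$. The upper bound is achieved by a deterministic mechanism that depends only on $\mathbf P$ and $\beta$.*

The proofs are in Appendices C and D.

For fixed $n$, this rate is also learnable. Take $O(\beta^{-2}\log(n/\delta))$ samples, and choose any regular product $\mathbf P'$ whose marginals are within $2\beta$ of the empirical ones. By DKW, with probability $1-\delta$ such a $\mathbf P'$ exists and is within $5n\beta$ of both $\mathbf P$ and $\mathbf D$. Use the mechanism for $\mathbf P'$ and radius $5n\beta$, and apply the upper bound twice.

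## 7. Conclusion

Closeness of joint distribution functions can replace independence in learning near-optimal auctions, and one revenue comparison makes the marginal benchmark safe under any correlation. We have not determined the exact loss uniformly in $n$. It lies between $\sqrt{\beta\log\log(1/\beta)}$ and $\sqrt\beta\log^2(1/\beta)$, up to constants. Closing this gap and treating several units are natural next steps.

## References

Bei, X., Gravin, N., Lu, P., and Tang, Z. G. Correlation-robust analysis of single item auction. *SODA*, 2019.

Brustle, J., Cai, Y., and Daskalakis, C. Multi-item mechanisms without item-independence: Learnability via robustness. *EC*, 2020.

Cole, R. and Roughgarden, T. The sample complexity of revenue maximization. *STOC*, 2014.

Devanur, N. R., Huang, Z., and Psomas, C.-A. The sample complexity of auctions with side information. *STOC*, 2016.

Gravin, N. and Wang, Z. On robustness to $k$-wise independence of optimal Bayesian mechanisms. arXiv:2409.08547, 2024.

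Guo, C., Huang, Z., and Zhang, X. Settling the sample complexity of single-parameter revenue maximization. *STOC*, 2019.

Guo, W., Jordan, M., and Zampetakis, E. Robust learning of optimal auctions. *NeurIPS*, 2021.

Kher, V. and Zampetakis, M. Safely learning optimal auctions: A testable learning framework for mechanism design. *ICML*, 2025.

Linial, N. and Nisan, N. Approximate inclusion-exclusion. *Combinatorica*, 10, 1990.

Makur, A., Mertzanidis, M., Psomas, A., and Terzoglou, A. On the robustness of mechanism design under total variation distance. arXiv:2310.07809, 2023.

Massart, P. The tight constant in the Dvoretzky-Kiefer-Wolfowitz inequality. *Annals of Probability*, 18, 1990.

Moitra, A. and Saks, M. A polynomial time algorithm for lossy population recovery. *FOCS*, 2013.

Morgenstern, J. and Roughgarden, T. On the pseudo-dimension of nearly optimal auctions. *NeurIPS*, 2015.

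Myerson, R. B. Optimal auction design. *Mathematics of Operations Research*, 6, 1981.

Rubinfeld, R. and Vasilyan, A. Testing distributional assumptions of learning algorithms. *STOC*, 2023.

# Appendix: Missing Proofs

Throughout, $q_i$ is the tail of $P_i$ and $\lambda(p)=\sum_iq_i(p)$. All implied constants are absolute.

## A. Two Lemmas on Product Distributions

**Lemma 7.** *Let $\mathbf P,\mathbf P'$ be finitely supported products, $\gamma\in[0,1]$ and $e_i\ge0$. Suppose $pq_i'(p)\ge(1-\gamma)pq_i(p)-e_i$ on the support of each $P_i$. Then $OPT(\mathbf P')\ge(1-\gamma)OPT(\mathbf P)-\sum_ie_i$.*

*Proof.* Multiplying the hypothesis by $(p-t)/p$ for $p>t$ gives $\pi_i'(t)\ge(1-\gamma)\pi_i(t)-e_i$. The function $(1-\gamma)\pi_i$ corresponds to setting $\Phi_i$ to zero independently with probability $\gamma$. Doing this for all bidders keeps the largest $\Phi_i$ with probability $1-\gamma$. Now replace the resulting variables by the $\Phi_i'$, one at a time, using (1). $\square$

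**Lemma 8.** *Let $\mathbf P$ be a regular product and $1/5\le\lambda(b)\le1/3$. Then*
$$\sum_i\sup_{p\ge b}pq_i(p)\le b/2,\qquad b/6\le OPT(\mathbf P)\le2b.$$
*Let $X=\{x_0,x_0+\Delta,\dots,H\}$ with $0\le x_0\le b\le H$. Let $\mathbf P^X$ round values down to $X\cup\{0\}$. Then*
$$0\le OPT(\mathbf P)-OPT(\mathbf P^X)\le\Delta+\frac{2b^2}H+\int_0^{x_0}\min\Big\{1,\frac{2b}{t\lambda(x_0)}\Big\}dt.$$

*Proof.* The function $1/q_i-1$ is convex and vanishes at $0$. Hence
$$pq_i(p)\le\frac{p'q_i(p')}{1-q_i(p')}\quad\text{for }p\ge p'\ge b.\tag{4}$$
Taking $p'=b$ gives the first bound. Posting the price $b$ earns at least $b(1-e^{-1/5})\ge b/6$. For any cap, $\mathbb E\max_i\Phi_i\le b+\sum_i\pi_i(b)\le2b$. Rounding down cannot increase optimal revenue, and it remains to bound its three costs.

*Capping.* Write $\bar q_i=q_i(H)$, so that $\sum_i\bar q_i\le b/(2H)$. By (4), a price above $H$ earns at most $H\bar q_i+\frac32H\bar q_i^2$. Also $\pi_i^H(t)\ge(H-t)\bar q_i$. Lowering any larger cap to $H$ therefore decreases $\pi_i(t)$ by at most $t\bar q_i+\frac32H\bar q_i^2$. Apply (1), with $\mathbb ET\le2b$, to each bidder in turn. This gives $OPT(\mathbf P^H)\ge OPT(\mathbf P)-2b^2/H$.

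*Rounding.* For $t\ge x_0$, rounding a price down shows that $\pi_i^X(t)\ge\pi_i^H(t+\Delta)$. Let $\Phi^*=\max_i\Phi_i^X$. Replacing each $\Phi_i^H-\Delta$ by $\Phi_i^X$, inside a maximum with $x_0$, gives
$$OPT(\mathbf P^H)-\Delta\le\mathbb E\max(x_0,\Phi^*)=OPT(\mathbf P^X)+\int_0^{x_0}\Pr[\Phi^*\le t]\,dt.$$

*Low values.* For $t<x_0$, the usual prophet inequality argument gives
$$2b\ge\mathbb E(\Phi^*-t)^+\ge\Pr[\Phi^*\le t]\sum_i\pi_i^X(t)\ge\Pr[\Phi^*\le t]\,(x_0-t)\lambda(x_0).$$
Substitute this bound in the integral. $\square$

## B. Proof of Theorem 4

### B.1. Incentives, Running Time and Sampling

Line 3 of Algorithm 2 is a linear feasibility problem in the variables $h_k=1/\hat q_i(x_k)$. It is feasible once $a_i\eta\ge1$. All other steps are clearly polynomial.

Since $h$ is convex and nondecreasing, the types of a bidder form a final segment of the indices. For a type with $k<K$,
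$$\phi=x_k-\eta b\frac{h_k}{h_{k+1}-h_k}=x_{k+1}-\eta b\frac{h_{k+1}}{h_{k+1}-h_k},$$
and $\phi=x_K$ for $k=K$. Thus $\phi\le x_k$, and convexity makes $\phi$ nondecreasing in $k$. A bidder's active types therefore also form a final segment, with increasing ranks. The sets $G_s$ shrink as $s$ grows, so her score is nondecreasing in her bid. Hence $M_1$ is DSIC and IR.

The algorithms compute $O(n/\beta)$ empirical means. With the stated sample size, with probability $1-\delta$, all of them satisfy (2), after dividing the revenue of $M_j$ by $H_j$. By DKW we may also require that every call to Cut has cdf error at most $0.005$. We condition on this event, which does not depend on $\mathbf P$. In particular,
$$Rev(M_j,\mathbf D)\ge\rho_j\ge(1-2\theta)Rev(M_j,\mathbf D)-2H_j\kappa.\tag{5}$$

### B.2. The Grid and the Fit

In B.2 and B.3, fix a regular product $\mathbf P$ with $d_{KS}(\mathbf D,\mathbf P)\le\beta$.

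The records in $\mathrm{Cut}(r)$ have cdf $\mathbb E_{\mathbf D}\prod_j(1-r\mathbf 1[v_j>t])$. By (3), their empirical cdf is within $0.01$ of the continuous function
$$\prod_j(1-rq_j(t))\in[1-r\lambda(t),\,e^{-r\lambda(t)}].$$
The output $t^*$ therefore satisfies $r\lambda(t^*)\le0.15$. If $t^*>0$, it also satisfies $r\lambda(t^*)\ge0.11$. Since $\lambda(0)=n\ge1$, we get $b>0$, and
$$\tfrac15\le\lambda(b)\le0.3,\qquad \eta\lambda(x_0)\le0.15,\qquad x_0=0\ \text{ or }\ \eta\lambda(x_0)\ge0.11.\tag{6}$$
Here $x_0=\mathrm{Cut}(\eta)<b$, because $0.11/\eta>\lambda(b)$.

We have $b/\eta\le H\le2b/\eta$, so $x\omega(x)\le2b$ on $X$. Lemma 8 now gives $b=\Theta(OPT(\mathbf P))$ and
$$OPT(\mathbf P^X)\ge OPT(\mathbf P)-O(\eta\ell b).\tag{7}$$

**Lemma 9.** *There are $\epsilon_i\ge0$ with $\sum_i\epsilon_i=O(\eta)$ such that, on $X$,*
$$|\hat q_i-q_i|\le20\theta\min(q_i,\hat q_i)+\epsilon_i\omega.$$

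*Proof.* Let $A_i(x)=\mathbb E[\mathbf 1[v_i\ge x]w_{i,x}]$ and $B_i(x)=\mathbb Ew_{i,x}$. Superscripts indicate the distribution, and hats indicate empirical means. Independence gives $A_i^{\mathbf P}=q_iB_i^{\mathbf P}$, and (6) gives $B_i^{\mathbf P}\ge0.85$. By (2) and (3), $|\hat B_i-B_i^{\mathbf P}|\le2\theta$, so $\hat B_i\ge0.8$. By (2),
$$|\hat A_i-A_i^{\mathbf P}|\le\theta q_i+\kappa+2|A_i^{\mathbf D}-A_i^{\mathbf P}|.$$
Set $d_i=\eta/n+\max_{x\in X}|A_i^{\mathbf D}(x)-A_i^{\mathbf P}(x)|/\omega(x)$. Since $\kappa\le\eta^2/n$, we obtain $|\tilde q_i-q_i|\le4\theta q_i+3d_i\omega$.

To bound $\sum_id_i$, fix one of the ranges $x<b$ and $x\ge b$, with its parameters $(t,r)$. Let $p_i\ge t$ maximize $|A_i^{\mathbf D}-A_i^{\mathbf P}|$ in this range. Split the bidders into two classes by the sign of the difference. For each class, apply Lemma 3 with $y_j=1-r\mathbf 1[v_j\ge t]$, taking $f_j=-r\mathbf 1[v_j\ge p_j]$ in the class and $f_j=0$ outside it. The maxima then sum to at most $16\eta^2/r$. Over both ranges, $\sum_id_i\le\eta+16\eta+32\eta$.

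For small $\theta$, our bound on $\tilde q_i$ implies $|\tilde q_i-q_i|<5\theta\tilde q_i+4d_i\omega$. So $q_i$ is feasible in line 3 whenever $a_i\ge4d_i$, after replacing any infinite values of $1/q_i$ by large, rapidly growing finite ones. Hence $a_i\le8d_i$. It follows that
$$|\hat q_i-q_i|\le10\theta\tilde q_i+12d_i\omega,\qquad \tilde q_i\le2\min(q_i,\hat q_i)+16d_i\omega.$$
Take $\epsilon_i=13d_i$. $\square$

Let $\hat{\mathbf P}$ be the product distribution that gives each type its mass and puts the remaining mass at $0$. Lemmas 7–9 and (7) yield
$$OPT(\hat{\mathbf P})\ge OPT(\mathbf P)-O(\eta\ell b),\qquad \sum_i\max_{x\in X,\,x\ge b}x\hat q_i(x)\le b.\tag{8}$$

### B.3. Revenue of the Score Auction

Write $\mu_u,\phi_u$ for the mass and virtual value of the active type of rank $u$. The total active mass is at most $\ell+1$. Types of scale $0$ have $\phi_u\le b$. For the other types, telescoping and (8) give
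$$\sum_{u\text{ of positive scale}}\mu_u\phi_u\le b.\tag{9}$$

The largest scale $S$ satisfies $2^S\le4/\eta$, so $S=O(\ell)$. By (8), scale $s\ge1$ has mass at most $2^{1-s}$. Each mark uses mass more than $\eta$. Thus $|G_s|\le1+2^{2-s}/\eta$ for $s\ge1$, and $|G_0|=O(\ell/\eta)$. Consequently,
$$\sum_{s=0}^S2^s|G_s|=O(\ell/\eta).\tag{10}$$

For $z\ge1$, let $\tau_i(z)$ be bidder $i$'s least bid with score at least $z$, or $\infty$ if there is none. Let $T_i$ be the largest score of the other bidders, with $T_1=0$ if $n=1$. Bidder $i$ faces the price $\tau_i(T_i+1)$.

**Claim 10.** $Rev(M_1,\hat{\mathbf P})\ge OPT(\hat{\mathbf P})-O(\eta\ell b)$.

*Proof.* By telescoping, the revenue of $M_1$ is the expected virtual value of its winner. The optimal revenue is the expected largest positive virtual value.

If some type with $\phi>0$ is inactive, the active mass is at least $\ell$. No active type is then realized with probability at most $e^{-\ell}\le\beta$. This event costs at most $\beta H\le2\eta b$.

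Now suppose the highest realized rank is $u$. Its owner wins unless another bidder has a type in $J_u$, the set of types with rank below $u$ and score at least $u$. The members of $J_u$ of any one scale are consecutive in the scan of that scale, and none is marked. So their mass is at most $\eta$, and $J_u$ has mass at most $(S+1)\eta$.

Let $\Lambda_u$ be the mass of the ranks above $u$. After excluding any two bidders, the others all avoid these ranks with probability at most $e^{2-\Lambda_u}$. A union bound over the bidder in $J_u$ bounds the remaining loss by
$$e^2(S+1)\eta\sum_u\mu_u\phi_ue^{-\Lambda_u}.$$
Since $\mu_u\le1$, we have $\sum_u\mu_ue^{-\Lambda_u}\le e\int_0^\infty e^{-t}dt=e$. With (9), the sum in the display is at most $(1+e)b$. $\square$

**Claim 11.** $Rev(M_1,\mathbf P)\ge Rev(M_1,\hat{\mathbf P})-O(\eta\ell b)$.

*Proof.* Let $\Gamma_i(z)$ be the sum of $\mu\phi$ over bidder $i$'s types with score above $z$. This equals $p\hat q_i(p)$ at $p=\tau_i(z+1)$, and is zero if that price is infinite. Thus $Rev(M_1,\hat{\mathbf P})=\sum_i\mathbb E_{\hat{\mathbf P}}\Gamma_i(T_i)$. By Lemma 9,
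$$Rev(M_1,\mathbf P)\ge(1-20\theta)\sum_i\mathbb E_{\mathbf P}\Gamma_i(T_i)-2b\sum_i\epsilon_i.$$

We have $\Pr_{\mathbf P}[T_i<z]=\prod_{j\ne i}(1-q_j(\tau_j(z)))$, and likewise for $\hat{\mathbf P}$. By Lemma 9, these probabilities differ by at most $20\theta(\ell+1)+\sum_j\epsilon_j=O(\eta)$. As $\Gamma_i$ is nonnegative and nonincreasing, its two expectations differ by $O(\eta)\Gamma_i(0)$. Finally, (9) gives $\sum_i\Gamma_i(0)\le(\ell+2)b$. $\square$

**Claim 12.** $|Rev(M_1,\mathbf D)-Rev(M_1,\mathbf P)|=O(\eta\ell b)$.

*Proof.* Let $z_1<\dots<z_d$ be the positive scores available to bidder $i$. Put $z_0=0$ and $p_h=\tau_i(z_h)$. She faces $p_h$ exactly when $z_{h-1}\le T_i<z_h$. Summation by parts writes her payment as
$$\sum_{h=1}^d\mathbf 1[T_i<z_h]\,\big(p_h\mathbf 1[v_i\ge p_h]-p_{h+1}\mathbf 1[v_i\ge p_{h+1}]\big),$$
where the subtracted term is absent for $h=d$. For $h<d$, the bracket equals
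$$p_{h+1}\mathbf 1[p_h\le v_i<p_{h+1}]-(p_{h+1}-p_h)\mathbf 1[v_i\ge p_h].$$

For $z\in G_0$, let $s(z)$ be the largest $s\le S$ with $z\in G_s$, and put $W_z=2^{s(z)+1}b$. Every grid point with score $z$ is below $2^{s(z)}b$. If $z_h=z$, then $p_{h+1}$ is one grid step above such a point, so $p_h,p_{h+1}\le W_z$.

Grouping the terms by score, the total payment is therefore
$$\sum_{z\in G_0}W_z\sum_i\big(f_{i,z}(v_i)-f'_{i,z}(v_i)\big)\prod_{j\ne i}\mathbf 1[v_j<\tau_j(z)].$$
Each $f_{i,z}$ and $f'_{i,z}$ has the form $c\,\mathbf 1[\tau_i(z)\le v_i<p]$, with $c\in[0,1]$ and $p\le\infty$. Both families satisfy Lemma 3 with $y_j=\mathbf 1[v_j<\tau_j(z)]$. The two revenues thus differ by at most $16\eta^2\sum_zW_z$, which is $O(\eta\ell b)$ by (10). $\square$

Combine Claims 10–12 with (8) and (5). Since $H\kappa\le2\eta b$, we obtain $\rho_1\ge OPT(\mathbf P)-O(\eta\ell b)$. As $b\le6\,OPT(\mathbf P)$ and $\eta\ell=\sqrt\beta\,\ell^2$, this proves (i).

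### B.4. The Tester

Now let $\mathbf P$ be a regular product with $d_\Sigma(\mathbf D,\mathbf P)\le\beta$, and put $\alpha_i=d_{KS}(D_i,P_i)$. The shuffled profiles follow $\prod_iD_i$, which is within joint KS distance $\beta$ of $\mathbf P$. The argument for (6) gives $1/5\le\lambda(b')\le0.3$. Also $b'/\theta\le H'\le2b'/\theta$. Lemma 8 therefore gives $b'=\Theta(OPT(\mathbf P))$ and $OPT(\mathbf P^{X'})=OPT(\mathbf P)-O(\theta b')$.

By (2), $D_i$ dominates $E_i$, and on $X'$ the tail of $E_i$ lies between $(1-2\theta)q_i-\alpha_i-2\kappa$ and $q_i+\alpha_i$. Moreover, $H'\sum_i(\alpha_i+2\kappa)\le6\theta b'$. Applying Lemma 7 in both directions gives
$$|OPT(\mathbf E)-OPT(\mathbf P)|=O(\theta)\,OPT(\mathbf P).\tag{11}$$

The acceptance rule and (11) give (iii). If $\mathbf D$ is a product, Theorem 2 gives $Rev(M_2,\mathbf D)\ge OPT(\mathbf E)$, so (5) and (11) give (ii). Finally, (iv) follows from (i), (ii) and (11), after enlarging $C$. $\square$

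## C. Proofs of the Lower Bounds

*Proof of Proposition 5.* We use a default bidder, as in Guo et al. (2019). Let $k=n-1$. Under $\mathbf P$, the first $k$ bidders have tail $1/(1+p)$, and bidder $n$ is uniform on $[2k,3k]$. Offer an arbitrarily high price to the first $k$ bidders in turn, and then offer $2k$ to the last. This shows that $OPT(\mathbf P)\ge3k$.

Under $\mathbf D$, change the first $k$ tails to $(1/(1+p)-\alpha)^+$ for $p>0$. For these bidders,
$$\pi_i(k)\le\max_{k\le p\le1/\alpha}(p-k)(1/p-\alpha)=(1-\sqrt{k\alpha})^2\le1-\sqrt{k\alpha}.$$
The last bidder has $\Phi_n\ge k$ and $\mathbb E\Phi_n=2k$. Hence $OPT(\mathbf D)\le2k+\sum_{i\le k}\pi_i(k)\le3k-k\sqrt{k\alpha}$. $\square$

*Proof of the lower bound in Theorem 6.* It suffices to take $n=2$, since we can add independent bidders who are uniform on an arbitrarily short interval $[0,\zeta]$. Notation in this proof is local. We build an instance whose optimal allocation has a staircase boundary. We then perturb each corner, which lowers the revenue without changing the optimal allocation.

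*The product distribution.* Set
$$K=\lfloor\tfrac18\log_4(1/\beta)\rfloor,\qquad L=\sum_{k=1}^K\frac1k,\qquad\Delta=\sqrt{512\beta L}.$$
Let $x_0=y_0=0$, and for $1\le k\le K+1$ let
$$x_k=k\Delta,\qquad y_k=4^{k-K-1},\qquad t_k=\frac1{kLy_k}.$$
Then $t_k/8\le t_{k+1}\le t_k/4$ and $1/y_k\le\beta^{-1/8}$.

Define continuous revenue curves on $[0,1]$ with $R_1(0)=R_2(0)=1$. The slope of $R_1$ is $2t_k$ on $(x_{k-1},x_k)$, and zero after $x_{K+1}$. The slope of $R_2$ is $t_k$ on $(y_{k-1},y_k)$. Both curves are concave. For small $\beta$, we have $x_{K+1}<1$, $R_1\le2$ and $R_2\le3$.

Let $\mathbf P$ be the law of $(v_1(x),v_2(y))=(R_1(x)/x,\,R_2(y)/y)$ for uniform $(x,y)\in(0,1)^2$. It is a regular product with $OPT(\mathbf P)\le5$. Capping each value at quantile $u$ creates an atom of mass $u$ with virtual value at least $1/u$. Letting $u\to0$ in Theorem 1 gives
$$OPT(\mathbf P)\ge2+\iint\max(R_1'(x),R_2'(y))\,dx\,dy.\tag{12}$$

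*The correlated distribution.* Define
$$\psi(x,y)=-\beta\sum_{k=1}^K\Big(1-\frac{2|x-x_k|}\Delta\Big)^+\Big(1-\frac{2|y-y_k|}{y_k}\Big)^+.$$
The summands are supported on boxes with disjoint interiors. Almost everywhere on box $k$,
$$|\psi_x|\le2\beta/\Delta,\qquad|\psi_y|\le2\beta/y_k,\qquad|\psi_{xy}|\le4\beta/(\Delta y_k)<1.$$
Let $\mathbf D$ be the law of $(v_1(x),v_2(y))$ when $(x,y)$ has cdf $xy+\psi(x,y)$. It has the same marginals as $\mathbf P$, and $d_{KS}(\mathbf D,\mathbf P)=\beta$.

Given $y$, the price $v_1(x)$ earns $v_1(x)(x+\psi_y)$ from bidder 1. This tends to $1$ as $x\to0$. Its derivative in $x$ is $R_1'+e_1$, where $e_1=\partial_x\partial_y(v_1\psi)$. Define $e_2=\partial_x\partial_y(v_2\psi)$ in the same way.

For fixed $y$, a DSIC and IR mechanism collects from bidder 1 at most the revenue of a mixture of posted prices with the same allocation rule $\chi_1$. This revenue is at most $1+\int(R_1'+e_1)\chi_1\,dx$. The same holds for bidder 2, and $\chi_1+\chi_2\le1$. Therefore
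$$OPT(\mathbf D)\le2+\iint\max(0,\,R_1'+e_1,\,R_2'+e_2).\tag{13}$$

*The maximizer does not change.* On box $k$, we have $x\ge k\Delta/2$ and $y\ge y_k/2$. Hence
$$v_1\le\frac4{k\Delta},\qquad|v_1'|\le\frac8{k^2\Delta^2},\qquad v_2\le\frac6{y_k},\qquad|v_2'|\le\frac{12}{y_k^2}.$$
It follows that
$$|e_1|\le\frac{32\beta}{k\Delta^2y_k}=\frac{t_k}{16},\qquad |e_2|\le\frac{48\beta}{\Delta y_k^2}=O(\beta^{3/8}K\sqrt L)\,t_k\le\frac{t_k}{16}.$$

On this box, $R_2'>R_1'$ exactly in the quadrant $x>x_k$, $y<y_k$. The two slopes, and the gap between them, are all at least $t_k/8$. So the same bidder attains the maximum in (12) and (13).

*The loss.* The integral of $e_1$ over box $k$ is zero. The box's contribution to (13) thus exceeds its contribution to (12) by the integral of $e_2-e_1$ over that quadrant. This integral equals $(v_1(x_k)-v_2(y_k))\psi(x_k,y_k)$. Summing over the boxes,
$$OPT(\mathbf P)-OPT(\mathbf D)\ge\beta\sum_{k=1}^K\Big(\frac1{k\Delta}-\frac3{y_k}\Big)\ge\sqrt{\frac{\beta L}{512}}-4\beta^{7/8}.$$
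Since $L=\Theta(\log\log(1/\beta))$ and $OPT(\mathbf P)\le5$, the bound follows. $\square$

## D. Proof of the Upper Bound in Theorem 6

We show that a regular bidder can be restricted to a price list with a small sum.

**Lemma 13.** *Let $R:[0,1]\to[0,1]$ be continuous and concave, and let $\Delta=2^{-J}$ with $J$ a sufficiently large integer. There is a finite set $Y\subset[\Delta,1]$ with $\sum_{y\in Y}1/y=O(\Delta^{-1}\log J)$ such that, for all $t\ge0$,*
$$\max_{y\in Y}(R(y)-ty)\ge\max_{x\in[0,1]}(R(x)-tx)-\Delta(1+t).$$

*Proof.* Let $x(t)$ be the largest maximizer on the right. It is nonincreasing in $t$. If $x(0)<\Delta$, concavity gives $R(\Delta)\ge(1-\Delta)\max R$, and $Y=\{\Delta\}$ works.

Otherwise, let $s_0=\lceil2\log_2J\rceil$. Put $x(0)$ and the points $k\Delta$, $1\le k\le2^{s_0}$, in $Y$. For each $s_0<s\le J$, define
$$I_s=(2^{s-1}\Delta,2^s\Delta],\qquad\mathcal T_s=\{0\}\cup\{\Delta(1+2^{-s/2})^j\le1/\Delta:j=0,1,\dots\}.$$
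Divide $I_s$ into $\lceil2^{s/2}\rceil$ equal intervals and add their right endpoints to $Y$. Also add every point $x(t')\in I_s$ with $t'\in\mathcal T_s$. This adds $O(2^{s/2}J)$ points to $I_s$. Hence
$$\sum_{y\in Y}\frac1y=O\Big(\frac{s_0}\Delta+\sum_{s>s_0}\frac{2^{-s/2}J}\Delta\Big)=O\Big(\frac{\log J}\Delta\Big).$$

Given $t$, let $y$ be the least point of $Y$ with $y\ge x(t)$. If $t'\le t$ and $y\le x(t')$, concavity gives $R(y)-t'y\ge R(x(t))-t'x(t)$. The loss from using $y$ is then at most $(t-t')(y-x(t))$.

If $x(t)\le2^{s_0}\Delta$, take $t'=0$. The loss is at most $t\Delta$.

Otherwise $x(t)\in I_s$ for some $s>s_0$. Then $t\le1/\Delta$, because $t\,x(t)\le R(x(t))\le1$. Let $t'$ be the largest element of $\mathcal T_s$ that is at most $t$. Either $x(t')\in Y$, or $x(t')$ lies to the right of $I_s$. In both cases $y\le x(t')$. Finally,
$$t-t'\le\Delta+2^{-s/2}t,\qquad y-x(t)\le\min(1,2^{s/2}\Delta),$$
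so the loss is at most $\Delta(1+t)$. $\square$

By Lemma 8, $OPT(\mathbf P)$ is finite and positive, and we normalize it to $1$. Each revenue curve $R_i$, extended continuously to $0$, is then at most $1$. Lemma 13 gives bidder $i$ a price list $\{R_i(y)/y:y\in Y_i\}$ whose sum is $O(\Delta^{-1}\log J)$.

Round her value down to this list, or to $0$ if it is below the list. This decreases $\pi_i(t)$ by at most $\Delta(1+t)$. Apply (1) with $\mathbb ET\le1$ to each bidder, starting from $\mathbf P^H$ and letting $H\to\infty$. Myerson's auction $M$ for the rounded distribution therefore has $Rev(M,\mathbf P)\ge1-2n\Delta$.

Under $M$, the set of profiles $v_{-i}$ against which a given bid wins is a product of initial intervals, possibly empty. The event that bidder $i$ faces the list price $p$ is a difference of two such sets. So the indicator that she faces $p$ and accepts it is a signed sum of four products of the kind in (3). Summing over bidders and list prices,
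$$Rev(M,\mathbf D)\ge1-2n\Delta-O(n\beta\Delta^{-1}\log J)$$
for every $\mathbf D$ with $d_{KS}(\mathbf D,\mathbf P)\le\beta$. Choosing $\Delta$ within a factor of two of $\sqrt{\beta\log\log(1/\beta)}$ completes the proof. $\square$
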